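# Sharp privacy guarantees for Langevin algorithms with non-convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Rényi differential privacy (DP) of the final state of the unadjusted Langevin algorithm and of stochastic gradient Langevin dynamics, for $m$ records, $c$-Lipschitz non-convex losses and an $a$-strongly convex regulariser. At inverse temperature $\beta$ the relevant parameter is $\Lambda\approx\beta c^2/a$. Known time-uniform guarantees of order $\alpha$ in this setting are at best proportional to $\alpha\Lambda$, and Bertazzi et al. (2025) left open the effect of the dataset and batch sizes. We prove two upper bounds: (i) $(2+\eta)\Lambda+O_\eta(\alpha\Lambda/m^2)$ for every $\eta>0$, and (ii) $O\big((1+\Lambda)^{3/2}e^{\Lambda/2}\alpha\Lambda/m^2\big)$. They hold for full batches and for mini-batches above an explicit size. They are uniform in time and dimension, remain bounded as the step size vanishes, and need no smoothness of the losses. We also prove lower bounds. The constant $2$ in (i) is optimal whenever $\log m=o(\Lambda)$, the rate $\alpha/m^2$ is optimal, and a factor exponential in $\Lambda$ is necessary in (ii).

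## 1. Introduction

Differential privacy limits what the output of a randomised algorithm can reveal about one record. Langevin algorithms add Gaussian noise at each iteration, so each iteration is private. Composition (Abadi et al., 2016; Mironov, 2017) then gives a Rényi guarantee that decreases as $1/m^2$ in the number of records but grows linearly in time. When only the final state is released, one would like to keep the first feature and remove the second.

This is possible for smooth convex losses, given either strong convexity (Chourasia et al., 2021; Ye & Shokri, 2022) or a bounded domain (Altschuler & Talwar, 2022). Extensions to non-convex losses on bounded domains depend on the diameter (Asoodeh & Diaz, 2023; Chien & Li, 2025; Bravo et al., 2025). Without any confinement, a suitable non-convex loss can store the leakage of the whole trajectory in the last iterate (Annamalai, 2024). On unbounded domains, regular gradients together with dissipativity give time-uniform stability and $(0,\delta)$-DP bounds (Farghly & Rebeschini, 2021; Şimşekli et al., 2024; Dadi & Cevher, 2025). Sticky couplings bound the total variation distance between processes with different drifts (Eberle & Zimmer, 2019; Durmus et al., 2024), but this does not control Rényi divergences.

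Bertazzi et al. (2025) assume only that the loss has a bounded gradient and is added to a smooth, strongly convex regulariser. They prove a Rényi bound that is uniform in time and dimension and does not blow up for small step sizes. Its constant can be reduced with the shifted-divergence estimate of Koloskova et al. (2025). Neither bound improves with the dataset size $m$ or the batch size $s$, and Bertazzi et al. pose the dependence on these two quantities as an open problem.

**Contributions of this work.** We address this problem under the same assumptions.

In Section 3 we consider bounded perturbations of a contractive Gaussian chain, and give two ways of passing from the privacy of one transition to that of the final state. Proposition 3.5 shows that the part of the privacy loss that does not decay with $m$ also does not grow with $\alpha$. Proposition 3.7 shows that the final state is, at all times, as private as a fixed number of transitions.

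In Section 4 we apply these results to the unadjusted Langevin algorithm (ULA) and to stochastic gradient Langevin dynamics (SGLD). Our main upper bound is Theorem 4.4, which covers every batch size. Theorem 4.5 gives the lower bounds. Together they identify the worst-case loss as $(2+o(1))\Lambda$ when $\sqrt\alpha\ll m\le e^{o(\Lambda)}$. They also show that the number of records needed for a small time-uniform loss is $e^{\Theta(\Lambda)}$ as $\Lambda\to\infty$. We do not determine the constant in this exponent.

Closest to our methods are the recent works of Lu, Mattingly & Wang (2025) and Lu (2026). They bound the Rényi divergence between two copies of one diffusion started at different points, assuming a one-sided Lipschitz drift. Like the former, we interpolate between a decaying weak estimate and a non-decaying strong one. Like the latter, we obtain a defective transport inequality from a strongly convex reference process, and we use hypercontractivity. Our setting has discrete time, random batches, two different drifts, and no continuity assumption on the perturbation.

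## 2. Preliminaries

For $\alpha>1$, the Rényi divergence is
$$\mathsf D_\alpha(\mu\|\mu')=\frac1{\alpha-1}\log\int\Big(\frac{d\mu}{d\mu'}\Big)^\alpha d\mu',$$
and is $+\infty$ unless $\mu\ll\mu'$. We write $\mathrm{KL}$ for relative entropy, $W_2$ for the quadratic Wasserstein distance, and $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. The letter $C$ denotes universal positive constants.

**Definition 2.1.** A randomised algorithm is *$(\alpha,\varepsilon)$-Rényi DP* if the laws $\mu,\mu'$ of its outputs on any two adjacent datasets satisfy $\mathsf D_\alpha(\mu\|\mu')\le\varepsilon$.

Such an algorithm is $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for all $\delta\in(0,1)$. We use the following standard facts (van Erven & Harremoës, 2014; Mironov, 2017).

- The divergence $\mathsf D_\alpha$ is non-decreasing in $\alpha$, is at least $\mathrm{KL}$, and satisfies the data processing inequality.
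- Both $\mathrm{KL}$ and $e^{(\alpha-1)\mathsf D_\alpha}$ are jointly convex.
- Uniform bounds on conditional divergences add under adaptive composition.

We also use the weak triangle inequality and the variational formula,
$$\mathsf D_\alpha(\mu\|\mu')\le\frac{\alpha-1/2}{\alpha-1}\mathsf D_{2\alpha}(\mu\|\nu)+\mathsf D_{2\alpha-1}(\nu\|\mu'),\tag{1}$$
$$\mathsf D_\alpha(\mu\|\mu')=\sup_{\nu:\ \mathrm{KL}(\nu\|\mu)<\infty}\Big\{\mathrm{KL}(\nu\|\mu')-\frac\alpha{\alpha-1}\mathrm{KL}(\nu\|\mu)\Big\}.\tag{2}$$
If $\mathsf D_\alpha(\mu\|\mu')\le\alpha B^2/2$ for every $\alpha>1$, then optimising over $\alpha$ in (2) gives
$$\sqrt{2\,\mathrm{KL}(\nu\|\mu')}\le\sqrt{2\,\mathrm{KL}(\nu\|\mu)}+B\qquad\text{for all }\nu.\tag{3}$$
Finally, the standard Gaussian law $\mathcal N$ satisfies $W_2(\nu,\mathcal N)^2\le2\,\mathrm{KL}(\nu\|\mathcal N)$ (Talagrand, 1996), and a $1$-Lipschitz function has variance at most $1$ under $\mathcal N$.

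## 3. From one transition to the final state

We consider chains of the form
$$X_{k+1}=\Psi(X_k)+(1-\rho)\,b_{\mathcal D}(X_k,A_{k+1})+\sigma z_{k+1},\qquad\sigma^2=1-\rho^2.\tag{4}$$
The starting point is deterministic and does not depend on the dataset $\mathcal D$. The $z_k$ are i.i.d. standard Gaussian vectors in $\mathbb R^d$. The $A_k$ are i.i.d. and independent of the $z_k$, and will represent mini-batches.

**Assumption 3.1.** The map $\Psi$ is $\rho$-Lipschitz with $\rho\in(0,1)$. Each $b_{\mathcal D}$ is measurable and satisfies $|b_{\mathcal D}|\le R$. We set $\Lambda=R^2$.

This assumption holds throughout the section. For two datasets $\mathcal D,\mathcal D'$, we denote the transition kernels by $P,P'$ and the laws at time $k$ by $\mu_k,\mu'_k$.

### 3.1 An entropy inequality

In this subsection the two datasets are arbitrary and may be equal. The first lemma is essentially known. For linear $\Psi$ it is the estimate that Koloskova et al. (2025) use for unlearning, and it rests on the shifting argument of Feldman et al. (2018).

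**Lemma 3.2.** *Let $\ell\ge1$ and $\kappa=\rho^\ell$. For all $x,y$ and $\alpha>1$,*
$$\mathsf D_\alpha\big(P^\ell(x,\cdot)\,\|\,P'^\ell(y,\cdot)\big)\le\frac\alpha2B(x,y)^2,\qquad B(x,y)=\frac{2(1-\kappa)R+\kappa|x-y|}{\sqrt{1-\kappa^2}}.$$
*In particular, $\mathsf D_\alpha(\mu_n\|\mu'_n)\le2\alpha\Lambda$ for all $n$.*

*Proof.* See Appendix A.1. ∎

Two independent copies of $X_k$ can be at a distance of order $\sqrt d$. The next result replaces this distance by an entropy, which removes the dimension.

**Proposition 3.3.** *Let $k\ge0$, $\ell\ge1$ and $\kappa=\rho^\ell$. Let $\nu$ be a probability measure and $N$ a Markov kernel for which*
$$H=\mathrm{KL}(\nu\|\mu_k),\qquad h=\int\mathrm{KL}\big(N(x,\cdot)\|P^\ell(x,\cdot)\big)\,\nu(dx)$$
*are finite. Then*
$$\sqrt{2\,\mathrm{KL}(\nu N\|\mu'_{k+\ell})}\le\sqrt{2h}+\frac{2R+\kappa\sqrt{2H}}{\sqrt{1-\kappa^2}}.$$

*Proof.* We bound $W_2(\nu,\mu'_k)$ by comparison with the unperturbed chain, and integrate Lemma 3.2 along an optimal coupling. See Appendix A.2. ∎

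### 3.2 Two time-uniform guarantees

We now fix $\alpha>1$ and suppose that one transition is private.

**Assumption 3.4.** There is $\varepsilon_1>0$ such that $\mathsf D_{\alpha'}(P(x,\cdot)\|P'(x,\cdot))\le\alpha'\varepsilon_1$ for all $x$ and all $\alpha'\in(1,4\alpha]$.

**Proposition 3.5.** *Under Assumption 3.4, for all $n$ and all $\eta\in(0,1]$,*
$$\mathsf D_\alpha(\mu_n\|\mu'_n)\le(2+\eta)\Lambda+\frac{135\log(15/\eta)}{\eta}\,\frac{\alpha\varepsilon_1}{1-\rho}.$$

*Proof.* We tilt the chain so that it ends at a test measure $\nu$ in (2), and follow its entropy backwards in time. While the entropy decreases geometrically, we use composition with geometrically decreasing orders. At the first block where it stops doing so, Proposition 3.3 accounts for the entire past at a cost close to $2\Lambda$. See Appendix A.3. ∎

Removing the term $2\Lambda$ requires the chain to forget its past, which we express as hypercontractivity.

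**Proposition 3.6.** *There is an integer $\tau\le C(1+\Lambda)^{3/2}e^{\Lambda/2}/(1-\rho)$, depending only on $\Lambda$ and $\rho$, such that*
$$\|P^\tau f\|_{L^4(\mu_k)}\le\|f\|_{L^2(\mu_{k+\tau})}\qquad\text{for all }k\ge0\text{ and all }f.$$

*Proof.* Proposition 3.3 gives an inequality of this type with an extra factor $e^{13\Lambda}$. A reflection coupling removes that factor. See Appendices A.4 and A.5. ∎

**Proposition 3.7.** *Under Assumption 3.4, $\mathsf D_\alpha(\mu_n\|\mu'_n)\le72\,\alpha\tau\varepsilon_1$ for all $n$.*

*Proof.* Hypercontractivity lowers the Rényi order by more than (1) raises it, which gives a contracting recursion. See Appendix A.6. ∎

## 4. Privacy of ULA and SGLD without convexity

Let the regulariser $K$ be $a$-strongly convex with $L$-Lipschitz gradient, and let the step size satisfy $\gamma<2/L$. Fix a Lipschitz constant $\rho\in(0,1)$ of $x\mapsto x-\gamma\nabla K(x)$. Any $\rho\ge\max\{|1-\gamma a|,|1-\gamma L|\}$ will do. Given a gradient bound $c$ and an inverse temperature $\beta$, set
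$$\Lambda=\frac{\beta\gamma c^2(1+\rho)}{2(1-\rho)}.\tag{5}$$
For $\gamma<1/L$ we can take $\rho=1-\gamma a$, and then $\Lambda=(1-\gamma a/2)\beta c^2/a$.

### 4.1 Posterior sampling with ULA

For a target proportional to $e^{-V_{\mathcal D}-K}$, ULA is the chain
$$x_{n+1}=x_n-\gamma\nabla(V_{\mathcal D}+K)(x_n)+\sqrt{2\gamma}\,z_{n+1},$$
started from a fixed point. Here $\beta=1$.

**Assumption 4.1.** Each $V_{\mathcal D}$ is $C^1$ with $|\nabla V_{\mathcal D}|\le c$. For some $M\ge1$, adjacent datasets satisfy $|\nabla V_{\mathcal D}-\nabla V_{\mathcal D'}|\le2c/M$.

The second condition always holds with $M=1$. It holds with $M=m$ when $V_{\mathcal D}$ is an average of $m$ losses that are each $c$-Lipschitz.

**Theorem 4.2.** *Under Assumption 4.1, for all $n$, $\alpha>1$ and $\eta\in(0,1]$, the state $x_n$ is $(\alpha,\varepsilon_\alpha)$-Rényi DP with*
$$\varepsilon_\alpha=\min\Big\{2\alpha\Lambda,\ \ (2+\eta)\Lambda+\frac{270\log(15/\eta)}\eta\,\frac{\alpha\Lambda}{M^2},\ \ C(1+\Lambda)^{3/2}e^{\Lambda/2}\,\frac{\alpha\Lambda}{M^2}\Big\}.\tag{6}$$

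*Proof.* Multiplying the state by $\sqrt{\beta(1-\rho^2)/(2\gamma)}$ puts the chain in the form (4), with $R^2$ given by (5). The two transition laws from a common point are Gaussian, so Assumption 3.4 holds with
$$\varepsilon_1=\beta\gamma c^2/M^2\le2(1-\rho)\Lambda/M^2.$$
The three bounds follow from Lemma 3.2, Proposition 3.5 and Proposition 3.7. ∎

### 4.2 Stochastic gradients

Now let $\mathcal D=(w_1,\dots,w_m)$, and call two datasets adjacent if they differ in at most one entry. SGLD is the chain
$$x_{n+1}=x_n-\gamma\nabla K(x_n)-\frac\gamma s\sum_{i\in A_{n+1}}\nabla v(x_n,w_i)+\sqrt{2\gamma/\beta}\,z_{n+1},\tag{7}$$
where the $A_n$ are independent uniform subsets of $\{1,\dots,m\}$ of size $s$.

**Assumption 4.3.** For each record $w$, the function $v(\cdot,w)$ is $C^1$ with $|\nabla v(\cdot,w)|\le c$.

**Theorem 4.4.** *Under Assumption 4.3, for all $n$, $1\le s\le m$, $\alpha>1$ and $\eta\in(0,1]$, the state $x_n$ of (7) is $(\alpha,\varepsilon_\alpha)$-Rényi DP, where $\varepsilon_\alpha$ is given by (6) with*
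$$M=\max\Big\{s,\ \frac m5\exp\Big(-\frac{17\alpha\beta\gamma c^2}{s^2}\Big)\Big\}.$$
*In particular, $M=m$ for full batches, and $M\ge m/14$ whenever $s^2\ge17\alpha\beta\gamma c^2$.*

*Proof.* Appendix B verifies Assumption 3.4 with $\varepsilon_1=\beta\gamma c^2/M^2$. The rest is as for Theorem 4.2. ∎

The proof uses only that $\nabla v$ is measurable and bounded. It therefore also covers clipped gradients of arbitrary losses.

### 4.3 Lower bounds

Take $K(x)=a|x|^2/2$, $x_0=0$, $\gamma\le1/(2a)$ and $\rho=1-\gamma a$. For fixed $a,c,\beta,\gamma,m,s$, let $\mathcal E_\alpha$ be the supremum of the Rényi divergence of order $\alpha$ between the laws of $x_n$. The supremum is over all $n$, all dimensions, all losses satisfying Assumption 4.3 and all adjacent datasets.

**Theorem 4.5.** *For every such step size, every $1\le s\le m$ and every $\alpha>1$:*

1. $\mathcal E_\alpha\ge2\alpha\Lambda/m^2$.
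2. *If $\Lambda\ge3$, then* $\mathcal E_\alpha\ge2\Lambda-C\sqrt{\Lambda\log(m\Lambda)}$.
3. *If $\Lambda\ge C$, then* $\mathcal E_\alpha\ge\frac18\min\{1,\,e^{\Lambda/C}/m^2\}$.

*The losses can be taken to be $C^\infty$.*

*Proof.* The first bound uses linear losses. For the others, we construct a loss under which the chain tosses coins that are slightly biased by one record, and counts the outcomes. This uses a small part of the gradient bound. The remainder holds one coordinate near one of two extreme positions, according to the count. See Appendix C. ∎

In the following corollary, $\asymp$ denotes equality up to universal constants.

**Corollary 4.6.** *Suppose that $s=m$ or $s^2\ge17\alpha\beta\gamma c^2$.*

1. *If $\Lambda\le1$, then $\mathcal E_\alpha\asymp\alpha\Lambda/m^2$.*
2. *If $\Lambda\ge C\log(2m)$, then $\mathcal E_\alpha\asymp\Lambda+\alpha\Lambda/m^2$.*
3. *If $\log(2m)=o(\Lambda)$ and $\alpha=o(m^2)$, then $\mathcal E_\alpha=(2+o(1))\Lambda$.*
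4. *If $\Lambda\ge C$ and $m\ge e^\Lambda$, then $\frac18e^{\Lambda/C}\le m^2\mathcal E_\alpha\le C\alpha\Lambda^{5/2}e^{\Lambda/2}$.*

*Proof.* Combine Theorems 4.4 and 4.5. For the third statement, take the limit with $\eta$ fixed and then let $\eta\downarrow0$. ∎

### 4.4 Commentary on the bounds

Write $a'=a-\gamma L^2/2$. Theorems 5.2 and 5.6 of Bertazzi et al. (2025) require $a'>0$ and give
$$\varepsilon_\alpha=\frac{\alpha\beta c^2}4\Big(\frac{2(L+1)}{a'}+1\Big)^2.$$
In that range $\rho=1-\gamma a'$ is admissible, and the first term of (6) is smaller than their bound by a factor of at least $2L/a$. As noted before Lemma 3.2, this term follows from known arguments. The other two terms of (6) are new. The second gains a further factor of order $\min\{\alpha,M^2\}$. The third tends to zero as $1/m^2$, and for bounded $\Lambda$ it matches the strongly convex rate of Chourasia et al. (2021).

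Once $s^2\ge17\alpha\beta\gamma c^2$, the batch size affects our bounds only through universal constants. For small step sizes this includes $s=1$. Some dependence on $s$ is necessary at high orders, since $\liminf_{\alpha\to\infty}\mathcal E_\alpha/\alpha\ge2\Lambda/s^2$ (Appendix C.1).

The results also locate the lowest temperature compatible with time-uniform privacy. Fix $\alpha$ and assume the batch condition of Corollary 4.6. If $\Lambda\le3\log m$, the privacy loss tends to zero as $m\to\infty$. If $\Lambda\ge C\log m$, its worst case tends to infinity. The critical inverse temperature is therefore of order $a\log m/c^2$.

## 5. Conclusions

A strongly convex regulariser and a gradient bound suffice for the final state of SGLD to have Rényi privacy loss of order $1/m^2$ at all times. In the worst case this decay begins only when the dataset is exponentially large in $\Lambda$. For large but subexponential datasets, the worst-case loss at any fixed order is asymptotically $2\Lambda$.

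Two questions remain. The critical dataset size lies between $e^{\Lambda/C}$ and $e^{(1/4+o(1))\Lambda}$, and our constant $C$ is large. Our hard instances also have very high dimension and are not uniformly smooth, so better bounds may hold when the dimension or the smoothness constant is fixed.

## A. Proofs for Section 3

### A.1 Proof of Lemma 3.2

By joint convexity, we may condition on a common sequence $(A_j)$. The drift maps $\Phi_j,\Phi'_j$ of the two chains then satisfy
$$|\Phi_j(u)-\Phi'_j(u')|\le\rho|u-u'|+2(1-\rho)R.$$
Write $B=B(x,y)$ and define, for $0\le j<\ell$,
$$u_j=\frac{B\sigma^2\rho^{\ell-j-1}}{\sqrt{1-\kappa^2}},\qquad r_0=|x-y|,\qquad r_{j+1}=\rho r_j+2(1-\rho)R-u_j.$$
Then $\sum_ju_j^2/\sigma^2=B^2$. With $t=\rho^j\in[\kappa,1]$, the solution of the recursion is
$$r_j=\frac{t-\kappa}{t(1-\kappa^2)}\Big[(t+\kappa)|x-y|+2R(1-\kappa)(1-t)\Big].$$
Thus $r_j\ge0$ and $r_\ell=0$.

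Starting from $X_0=x$ and $Y_0=y$, let
$$X_{j+1}=\Phi_j(X_j)+\sigma z_{j+1},\qquad Y_{j+1}=\Phi'_j(Y_j)+h_j+\sigma z_{j+1},$$
where $h_j$ is the projection of $\Phi_j(X_j)-\Phi'_j(Y_j)$ onto the centred ball of radius $u_j$. By induction $|X_j-Y_j|\le r_j$, so $X_\ell=Y_\ell$.

The process $Y$ is the $\mathcal D'$-chain driven by $\tilde z_{j+1}=z_{j+1}+h_j/\sigma$, and $h_j$ is a function of $\tilde z_1,\dots,\tilde z_j$. By composition, the divergence of the law of $\tilde z$ from that of $z$ is at most $\frac\alpha2\sum_ju_j^2/\sigma^2$. Data processing gives the claim. The last statement follows from $B(x,x)\le2R$. ∎

### A.2 Proof of Proposition 3.3

Define the reference chain $\bar X_{j+1}=\Psi(\bar X_j)+\sigma z_{j+1}$, with the same starting point and noise as $X$. By induction and the Cauchy–Schwarz inequality, for either dataset,
$$|X_k-\bar X_k|\le R,\qquad\bar X_k\text{ is a 1-Lipschitz function of }(z_1,\dots,z_k).\tag{8}$$

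Tilt the underlying probability measure by $\frac{d\nu}{d\mu_k}(X_k)$. Under the new measure $X_k$ has law $\nu$, and $(z_1,\dots,z_k)$ has relative entropy at most $H$ with respect to the standard Gaussian. By Talagrand's inequality and (8), the new and old laws of $\bar X_k$ are within $W_2$-distance $\sqrt{2H}$. The new law is within $R$ of $\nu$, and the old law is within $R$ of $\mu'_k$. Hence
$$W_2(\nu,\mu'_k)\le2R+\sqrt{2H}.$$

Let $(\xi,\xi')$ be an optimal coupling, and let $h(x)$ be the integrand in the definition of $h$. Convexity of $\mathrm{KL}$, Lemma 3.2 and (3) give
$$2\,\mathrm{KL}(\nu N\|\mu'_kP'^\ell)\le2\,\mathbb E\,\mathrm{KL}\big(N(\xi,\cdot)\|P'^\ell(\xi',\cdot)\big)\le\mathbb E\Big(\sqrt{2h(\xi)}+B(\xi,\xi')\Big)^2.$$
Minkowski's inequality concludes the proof. ∎

### A.3 Proof of Proposition 3.5

Set
$$\vartheta=\frac\eta{15},\qquad\ell=\Big\lceil\frac{\log(1/\vartheta)}{2(1-\rho)}\Big\rceil,\qquad\Gamma=\frac{\ell\varepsilon_1}\vartheta,\qquad\lambda=3(\alpha-1).$$
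Then $\kappa=\rho^\ell\le\sqrt\vartheta$ and $\ell\le\log(1/\vartheta)/(1-\rho)$.

*The tilted chain.* Fix $\nu$ with $H=\mathrm{KL}(\nu\|\mu_n)<\infty$, and tilt the law of the path by $f(X_n)$, where $f=d\nu/d\mu_n$. Let $\nu_k$ be the new law of $X_k$, and put
$$H_k=\mathrm{KL}(\nu_k\|\mu_k),\qquad G_k=\mathrm{KL}(\nu_k\|\mu'_k)-H_k.$$
These are finite by data processing, Lemma 3.2 and (3). Also $H_0=G_0=0$.

For $k<k'$, the new law of $(X_k,X_{k'})$ has density $(P^{n-k'}f)(X_{k'})$ with respect to the old one, so its relative entropy is $H_{k'}$. By the chain rule, the tilted transition kernel $N$ from time $k$ to time $k'$ satisfies
$$\int\mathrm{KL}\big(N(x,\cdot)\|P^{k'-k}(x,\cdot)\big)\,\nu_k(dx)=H_{k'}-H_k.\tag{9}$$
The chain rule and data processing also give
$$\mathrm{KL}(\nu_{k'}\|\mu'_{k'})\le\mathrm{KL}(\nu_k\|\mu'_k)+\int\mathrm{KL}\big(N(x,\cdot)\|P'^{\,k'-k}(x,\cdot)\big)\,\nu_k(dx).$$
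We bound the last integral using (2) at order $1+\lambda'$, composition and (9). For $k'-k\le\ell$ and $0<\lambda'\le\lambda$, this yields
$$G_{k'}\le G_k+(1+\lambda')\ell\varepsilon_1+\frac{H_{k'}-H_k}{\lambda'}.\tag{10}$$

*Choice of a block.* Let $t_i=\max\{n-i\ell,0\}$ and $E_i=H_{t_i}+\lambda\Gamma$. The sequence $(E_i)$ is non-increasing and is eventually equal to $\lambda\Gamma>0$. Let $I$ be the first index $i\ge0$ with $E_{i+1}\ge(1-\vartheta)E_i$. Then
$$E_i\le(1-\vartheta)^iE_0\quad(i\le I),\qquad\vartheta I\le\log\frac{E_0}{\lambda\Gamma}\le\frac H{\lambda\Gamma}.\tag{11}$$

*The past.* We have $H_{t_I}-H_{t_{I+1}}\le\vartheta E_I$ and $H_{t_{I+1}}\le E_I$. If $t_I\ge\ell$, Proposition 3.3 and (9) give
$$\sqrt{2\,\mathrm{KL}(\nu_{t_I}\|\mu'_{t_I})}\le\frac{2R+2\sqrt\vartheta\sqrt{2E_I}}{\sqrt{1-\vartheta}}.$$
If $t_I<\ell$, then $t_{I+1}=0$ and $H_{t_I}\le\vartheta E_I$. The same bound then follows from (3) with $B=2R$. By Cauchy–Schwarz,
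$$\big(2R+2\sqrt\vartheta\sqrt{2E_I}\big)^2\le\big((1-5\vartheta)+4\vartheta\big)\Big(\frac{4\Lambda}{1-5\vartheta}+2E_I\Big).$$
Therefore
$$G_{t_I}\le\frac{2\Lambda}{1-5\vartheta}+\lambda\Gamma\le(2+\eta)\Lambda+\lambda\Gamma.$$

*The remaining blocks.* For $i<I$, apply (10) on $[t_{i+1},t_i]$ with $\lambda'=\lambda_i:=\lambda\sqrt{E_i/E_0}$. By (11),
$$I\ell\varepsilon_1\le\frac H\lambda,\qquad\ell\varepsilon_1\sum_{i<I}\lambda_i\le2\lambda\Gamma.$$
Since $(E_i-E_{i+1})/\sqrt{E_i}\le2(\sqrt{E_i}-\sqrt{E_{i+1}})$, we also have
$$\sum_{i<I}\frac{E_i-E_{i+1}}{\lambda_i}\le\frac{2E_0}\lambda=\frac{2H}\lambda+2\Gamma.$$
Adding these estimates gives
$$G_n-\frac H{\alpha-1}\le(2+\eta)\Lambda+(3\lambda+2)\Gamma\le(2+\eta)\Lambda+9\alpha\Gamma.$$
By (2), the supremum of the left side over $\nu$ is $\mathsf D_\alpha(\mu_n\|\mu'_n)$. Substituting the bound on $\ell$ finishes the proof. ∎

### A.4 A total variation estimate

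We use reflection coupling (Lindvall & Rogers, 1986; Eberle & Majka, 2019), followed by the spectral bound on avoiding a set that is familiar from expander walks (Ajtai et al., 1987).

Let $p$ be the standard Gaussian measure of $[R+\frac1{1+R},\infty)$. Integrating the density over an interval of length $1/(1+R)$ shows that
$$p\ge\frac{e^{-\Lambda/2}}{19(1+R)}.$$

**Lemma A.1.** *For all $x,y$ and $\ell\ge1$,*
$$\|P^{2\ell}(x,\cdot)-P^{2\ell}(y,\cdot)\|_{\rm TV}\le e^{-(1-\rho)p\ell}\big(2+(1+R)|x-y|\big).$$

*Proof.* We may assume $\rho^\ell|x-y|\le1/(1+R)$, since otherwise the right side exceeds $1$.

Use the same $(A_j)$ for both chains. Suppose that the drift in step $j+1$ takes them to $\hat x$ and $\hat y$. Run a Brownian motion from $\hat x$ for time $\sigma^2$, and its mirror image from $\hat y$. Merge the two paths when they hit the bisecting hyperplane, or immediately if $\hat x=\hat y$.

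Let $\xi_{j+1}$ be the component of $z_{j+1}$ along $\hat x-\hat y$, or along a fixed direction if $\hat x=\hat y$. These variables are i.i.d. standard Gaussian. Until the chains merge, their half-distance $r_j$ satisfies
$$0<r_{j+1}\le\rho r_j+(1-\rho)R+\sigma\xi_{j+1}.$$
Let $\zeta_0=0$ and $\zeta_{j+1}=\rho\zeta_j+\sigma\xi_{j+1}$, and put $S=(-R-\frac1{1+R},\infty)$. If the chains have not merged by time $2\ell$, then $\zeta_j\in S$ for all $\ell\le j\le2\ell$.

With an independent standard Gaussian $\xi_0$, the process $\tilde\zeta_j=\zeta_j+\rho^j\xi_0$ is stationary. It dominates $\zeta$ when $\xi_0\ge0$. The probability of not merging is therefore at most
$$2\,\mathbb P(\tilde\zeta_j\in S\text{ for all }\ell\le j\le2\ell).$$
The transition operator $T$ of $\tilde\zeta$ is self-adjoint on $L^2(\mathcal N)$, with eigenvalues $1,\rho,\rho^2,\dots$. For $g$ supported in $S$,
$$0\le\langle g,Tg\rangle\le\rho\|g\|^2+(1-\rho)\langle g,1\rangle^2\le\big(1-(1-\rho)p\big)\|g\|^2.$$
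The last probability equals $\langle\mathbf 1_S,(\mathbf 1_ST\mathbf 1_S)^\ell\mathbf 1_S\rangle$, so it is at most $e^{-(1-\rho)p\ell}$. ∎

### A.5 Proof of Proposition 3.6

Norms are taken with respect to the law of the chain at the relevant time. All estimates are uniform in $k$.

*Step 1: a defective inequality.* Let $\ell_0=\lceil\log5/(1-\rho)\rceil$, so that $\rho^{\ell_0}\le1/5$. Take positive functions $f,g$ that are bounded above and away from zero, and consider the law
$$Z^{-1}g(x)f(y)\,\mu_k(dx)P^{\ell_0}(x,dy),\qquad Z=\int g\,P^{\ell_0}f\,d\mu_k.$$
Write it as $\nu(dx)N(x,dy)$. Define $H$ and $h$ as in Proposition 3.3, and let $H'=\mathrm{KL}(\nu N\|\mu_{k+\ell_0})$. That proposition, with equal datasets, gives
$$\sqrt{2H'}\le\sqrt{2h}+\sqrt{H/12}+\sqrt{25\Lambda/6}.$$
Cauchy–Schwarz with weights $\frac34,\frac18,\frac18$ yields $H'\le\frac43h+\frac13H+\frac{50}3\Lambda$. Hence
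$$\tfrac34(H+H')\le H+h+13\Lambda.$$
By the chain rule and the Donsker–Varadhan inequality,
$$\begin{aligned}H+h+\log Z&=\int\log g\,d\nu+\int\log f\,d(\nu N)\\&\le\tfrac34(H+H')+\log\|g\|_{4/3}+\log\|f\|_{4/3}.\end{aligned}$$
So $Z\le e^{13\Lambda}\|g\|_{4/3}\|f\|_{4/3}$. By approximation and duality, for all $f$,
$$\|P^{\ell_0}f\|_4\le e^{13\Lambda}\|f\|_{4/3}.\tag{12}$$

*Step 2: decay of centred functions.* Put
$$\delta'=\frac{e^{-39\Lambda}}{216},\qquad\delta=\frac{\delta'}{2+R},\qquad\ell_1=2\Big\lceil\frac{\log(4(1+R)/\delta)}{(1-\rho)p}\Big\rceil.$$
If $|f|\le1$, Lemma A.1 shows that $g=P^{\ell_1}f$ satisfies $|g(x)-g(y)|\le\delta(1+|x-y|)$. The function $\tilde g(x)=\inf_y\{g(y)+\delta|x-y|\}$ is then $\delta$-Lipschitz and within $\delta$ of $g$. By (8),
$$|g(X_k)-\tilde g(\bar X_k)|\le\delta(1+R),\qquad\operatorname{Var}\tilde g(\bar X_k)\le\delta^2.$$
Thus $g(X_k)$ has standard deviation at most $\delta'$.

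Now let $f$ have mean zero and $\|f\|_2=1$. Split it as $f\mathbf 1_{|f|\le t}+f\mathbf 1_{|f|>t}$. The second part has $L^{4/3}$ norm at most $t^{-1/2}$. Centring both parts and taking $t=\delta'^{-2/3}$ gives
$$\|P^{\ell_1}f\|_{4/3}\le t\delta'+2t^{-1/2}=3\delta'^{1/3}=\tfrac12e^{-13\Lambda}.$$
Set $\tau=\ell_0+\ell_1$, which has the stated size. By (12), $\|P^\tau f\|_4\le\frac12\|f\|_2$ for every centred $f$.

*Step 3: general functions.* We use the argument of Glimm (1968). Write $f=u+f_0$, with $u$ constant and $f_0$ centred. Then $g=P^\tau f_0$ is centred. Using $4ug^3\le2u^2g^2+2g^4$,
$$\|u+g\|_4^4\le u^4+8u^2\|g\|_2^2+3\|g\|_4^4\le\big(u^2+\|f_0\|_2^2\big)^2=\|f\|_2^4.\qquad∎$$

### A.6 Proof of Proposition 3.7

The adjoint of $P'^\tau$ maps $d\nu/d\mu'_k$ to $d(\nu P'^\tau)/d\mu'_{k+\tau}$. It is a positive contraction on $L^1$ and on $L^\infty$. By Proposition 3.6, it is also a contraction from $L^{4/3}$ to $L^2$. The Riesz–Thorin theorem makes it a contraction from $L^{r'}$ to $L^r$, where $r'=2r/(r+1)$ if $1<r\le2$ and $r'=2r/3$ if $r\ge2$. In both cases $r'-1\le\frac23(r-1)$.

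Since $(2/3)^6<1/8$, six applications give, with $n_0=6\tau$,
$$\Big\|\frac{d(\mu_kP'^{\,n_0})}{d\mu'_{k+n_0}}\Big\|_r\le\Big\|\frac{d\mu_k}{d\mu'_k}\Big\|_{1+(r-1)/8}.\tag{13}$$

Let $\omega=\max\{2,\alpha\}$ and
$$S_k=\sup_{1<r\le\omega}\frac{\mathsf D_r(\mu_k\|\mu'_k)}r.$$
Then $\log\|d\mu_k/d\mu'_k\|_r\le(r-1)S_k$ for $r\le\omega$. For $r\in[2,\omega]$, applying (13) at order $2r-1$ gives
$$\mathsf D_{2r-1}(\mu_kP'^{\,n_0}\|\mu'_{k+n_0})\le\frac{2r-1}8S_k\le\frac r4S_k.$$
Since $2r\le4\alpha$, composition gives $\mathsf D_{2r}(\mu_{k+n_0}\|\mu_kP'^{\,n_0})\le2rn_0\varepsilon_1$. By (1),
$$\mathsf D_r(\mu_{k+n_0}\|\mu'_{k+n_0})\le r\big(3n_0\varepsilon_1+S_k/4\big).$$
For $r<2$ we use $\mathsf D_r/r\le\mathsf D_2$. Altogether,
$$S_{k+n_0}\le6n_0\varepsilon_1+S_k/2.$$
Composition gives $S_k\le n_0\varepsilon_1$ for $k<n_0$. By induction, $S_n\le12n_0\varepsilon_1=72\tau\varepsilon_1$ for all $n$. ∎

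## B. One transition of SGLD

Bounds of this type for the subsampled Gaussian mechanism are well known (Abadi et al., 2016; Bun et al., 2018). We prove the version needed for Theorem 4.4.

Let $q=s/m$ and $\Delta^2=2\beta\gamma c^2/s^2$. Replacing one record of the batch moves the mean of the transition by at most $\Delta$ standard deviations. Conditioning on the batch therefore gives $\mathsf D_r\le r\Delta^2/2$ at every order $r$. This proves the claim when $M=s$.

Suppose now that $s<m$ and that the datasets differ at index $i$. Choose a uniform set $S$ of $s-1$ indices other than $i$, and a uniform index $j\notin S\cup\{i\}$. The batch can be generated as $S\cup\{i\}$ with probability $q$, and as $S\cup\{j\}$ otherwise. By joint convexity and an affine change of variables, it suffices to compare
$$(1-q)\mathcal N(0,I)+q\mathcal N(u,I)\quad\text{and}\quad(1-q)\mathcal N(0,I)+q\mathcal N(u',I),\qquad|u|,|u'|\le\Delta.$$
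Under $\mathcal N(0,I)$, their densities are distributed as $Z_{|u|^2}$ and $Z_{|u'|^2}$, where
$$Z_t=1-q+qe^{Y_t},\qquad Y_t=W_t-t/2,$$
and $W$ is a Brownian motion.

Let $\pi(y)=qe^y/(1-q+qe^y)$. This function is increasing and at most $q\max\{1,e^y\}$. For $b\ge1$ or $b\le0$, Itô's formula gives
$$\frac d{dt}\log\mathbb EZ_t^b=\frac{b(b-1)}2\,\frac{\mathbb E[Z_t^b\,\pi(Y_t)^2]}{\mathbb EZ_t^b}.$$
Write $b_+=\max\{b,0\}$. The function $y\mapsto(1-q+qe^y)^be^{-b_+y}$ is non-increasing. By Chebyshev's association inequality, the last ratio is at most the mean of $\pi^2$ under $\mathcal N((b_+-\frac12)t,t)$. This mean is at most $q^2(1+e^{(2b_++1)t})$. So, for $t\le\Delta^2$,
$$\log\mathbb EZ_t^b\le b(b-1)\,q^2\Delta^2e^{(2b_++1)\Delta^2}.$$

Apply Cauchy–Schwarz to the integral defining $\mathsf D_r$, and use this estimate with $b=2r$ and $b=2-2r$. For $r\ge2$ we obtain
$$\mathsf D_r\le\frac{(2r-1)^2}{r-1}q^2\Delta^2e^{(4r+1)\Delta^2}\le\frac92\,rq^2\Delta^2e^{(4r+1)\Delta^2}.$$
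For $r<2$ we use $\mathsf D_r\le\mathsf D_2$. Hence, for all $r\in(1,4\alpha]$,
$$\mathsf D_r\le9rq^2\Delta^2e^{17\alpha\Delta^2}\le r\,\beta\gamma c^2\,\frac{25}{m^2}\exp\Big(\frac{34\alpha\beta\gamma c^2}{s^2}\Big).$$
Together with the first bound, this is Assumption 3.4 with $\varepsilon_1=\beta\gamma c^2/M^2$. ∎

## C. Proof of Theorem 4.5

After rescaling as in Theorem 4.2, the chain is
$$X_{k+1}=\rho X_k+\frac{1-\rho}s\sum_{i\in A_{k+1}}\nabla F(X_k,w_i)+\sigma z_{k+1},\qquad X_0=0,\tag{14}$$
with $\rho\in[1/2,1)$. We may choose any smooth $F$ with $|\nabla F|\le R=\sqrt\Lambda$. Records take values in $\{-1,0,1\}$.

### C.1 Linear losses

Let $d=1$ and $F(x,w)=Rwx$. Let every record of $\mathcal D'$ be $-1$, and obtain $\mathcal D$ by changing one record to $+1$. After a translation, $\mu'_n=\mathcal N(0,V)$ with $V=1-\rho^{2n}$. The law $\mu_n$ is obtained by adding an independent shift with mean $u=2R(1-\rho^n)/m$.

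Jensen's and Hölder's inequalities, applied to $e^{tx}$, give
$$tu+\frac{t^2V}2\le\log\int e^{tx}d\mu_n\le\frac{\alpha-1}\alpha\mathsf D_\alpha(\mu_n\|\mu'_n)+\frac\alpha{\alpha-1}\frac{t^2V}2.$$
Taking $t=(\alpha-1)u/V$ gives $\mathsf D_\alpha\ge\alpha u^2/(2V)$. Letting $n\to\infty$ proves the first statement.

With probability $(s/m)^n$, the changed record belongs to every batch. Hence also
$$\mathsf D_\alpha(\mu_n\|\mu'_n)\ge\frac{2\alpha\Lambda}{s^2}\,\frac{1-\rho^n}{1+\rho^n}-\frac{\alpha n}{\alpha-1}\log\frac ms.$$
Dividing by $\alpha$, then letting $\alpha\to\infty$ and $n\to\infty$, proves the claim in Section 4.4.

### C.2 Time-dependent potentials

**Lemma C.1.** *Let $F_0,\dots,F_{n-1}$ be $R'$-Lipschitz in $x\in\mathbb R^{d_0}$, with $R'<R$ and $F_0$ linear. Consider (14) with $F_k$ used at step $k$. For every $\delta>0$ there are $d_1$ and a smooth $F$ on $\mathbb R^{d_0}\times\mathbb R^{d_1}$, with $|\nabla F|\le R$, that has the following property. For every dataset, the first $d_0$ coordinates of its chain at time $n$ are within total variation $\delta$ of the time-dependent chain at time $n$.*

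*Proof.* For $k\ge1$ the state has a density, so the gradients exist almost surely. Truncating and mollifying the $F_k$ preserves their Lipschitz bound. As the truncation level grows and the mollification scale shrinks, the gradients converge almost everywhere, and also at the origin for $F_0$. The joint density of $(X_1,\dots,X_n)$ therefore converges almost everywhere, and hence in $L^1$ by Scheffé's lemma. There are finitely many datasets, so we may assume that the $F_k$ are smooth and bounded by some $U$.

Let $Y_{k+1}=\rho Y_k+\sigma z'_{k+1}$ in $\mathbb R^{d_1}$, with $Y_0=0$, and let $c_k=\sqrt{(1-\rho^{2k})d_1}$. Then $\mathbb E(|Y_k|-c_k)^2\le2$. With probability at least $1-\delta$,
$$\big||Y_k|-c_k\big|<\sqrt{2n/\delta}\qquad\text{for all }k<n.$$
The gaps between the $c_k$ tend to infinity with $d_1$. For large $d_1$ we can therefore choose smooth functions $\chi_k:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_k=1$ within distance $\sqrt{2n/\delta}$ of $c_k$ and $|\chi'_k|\le(R-R')/U$.

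The function
$$F((x,y),w)=\sum_k\chi_k(|y|)F_k(x,w)$$
is smooth and satisfies $|\nabla F|\le R$. On the event above, induction shows that its gradient at step $k$ is $(\nabla F_k,0)$, so the two chains agree. ∎

### C.3 A loss that counts

The idea of using the loss to store information in the iterate appears in Annamalai (2024). Here the information must also survive the contraction and the noise.

**Proposition C.2.** *Let $\mathcal D_\pm$ have a fraction $\phi\in(0,1]$ of their records equal to $\pm1$, in the same positions, and the rest equal to $0$. Put $Q=\Lambda/\phi$. Suppose that $\Lambda\ge3$ and $\Lambda\ge1200^2\log Q$. Then there are a smooth $F$ with $|\nabla F|\le R$, a time $n$ and a set $E$ such that*
$$\mathbb P_+(X_n\in E)\ge1-\Lambda^{-2},\qquad\mathbb P_-(X_n\in E)\le\exp\big(-2\Lambda+1500\sqrt{\Lambda\log Q}\big).$$

*Proof.* By Lemma C.1, it suffices to obtain strict inequalities with time-dependent Lipschitz potentials. The hypotheses imply $Q\ge\Lambda>10^6$. Set
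$$\theta=6\sqrt{\log Q},\quad\Theta=5\sqrt{R\theta},\quad R_1=R-60\theta,\quad y_*=R_1-2\theta,\quad J=\lceil Q^3\rceil.$$
Then $\theta\ge20$ and $R\ge200\theta$. It follows that
$$70\theta\le\Theta<R_1,\qquad R_1^2+1+4\Theta^2<R^2.\tag{15}$$

A *phase* consists of $\ell$ steps, where $\ell$ is the least integer with $\rho^\ell\le1/2$. Since $\rho\ge1/2$, we also have $\rho^\ell\ge1/4$.

We split each coordinate as $\zeta+f$. The *noise part* $\zeta$ and the *forced part* $f$ both start at zero and evolve by
$$\zeta_{k+1}=\rho\zeta_k+\sigma z_{k+1},\qquad f_{k+1}=\rho f_k+(1-\rho)\cdot\text{force},$$
where the force is the corresponding component of the batch gradient. Under a constant force, $f$ moves monotonically towards the value of that force. It covers at least half of the distance in each phase.

**Step 1: the potentials.** There is one *flag* coordinate $y$. For the first $J$ phases the potential is $R_1y$. We then run $\lceil2\Lambda\rceil$ rounds, and $n$ is the time at which the last round ends. Each round has its own *coins* $g_1,\dots,g_J$ and its own *counter* coordinates $x_{j,u}$, for $0\le j\le J$ and $u\in\{-j,-j+2,\dots,j\}$.

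A round begins with phases labelled $j=-1,0,\dots,J$. In phase $j$ the potential is
$$R_1|y-y_*|+w\,g_{j+2}+\Theta|g_{j+1}|+\Theta\max_{u,\ e=\pm1}\big(x_{j-1,u}+e\,g_j+x_{j,u+e}\big).\tag{16}$$
Each of the last three terms is included only when the index of its coin lies in $\{1,\dots,J\}$.

The round ends with $J$ *checking* phases, in which the potential is
$$\max\big\{R_1(y-y_*),\ R_1(y_*-y)+\Theta\xi\big\},\qquad\xi=\max\Big\{0,\ \max_{u<0}x_{J,u}\Big\}.\tag{17}$$
By (15), all these potentials are $R'$-Lipschitz for some $R'<R$. We take $E=\{y>y_*\}$.

**Step 2: the noise.** For every noise part and every $1\le t\le2R$, we claim that
$$\mathbb P\Big(\max_{k\le n}|\zeta_k|\ge t\Big)\le Q^6e^{-t^2/2}.\tag{18}$$
Partition the times according to the value of $\lfloor2t^2k\log(1/\rho)\rfloor$. On a class starting at $k_0$, the process $\rho^{-(k-k_0)}\zeta_k$ is a centred Gaussian martingale with final variance at most $e^{1/t^2}$. Doob's inequality, applied to its exponentials, bounds the probability on this class by
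$$2\exp\big(-t^2e^{-1/t^2}/2\big)\le4e^{-t^2/2}.$$
There are at most $5Q^4$ phases, so $n\log(1/\rho)\le7Q^4$. The number of classes is thus at most $1+56Q^5$, which proves (18).

**Step 3: the coins.** Let $e_j$ be the sign of $g_j$ at the start of phase $j$. Until then, $g_j$ depends only on its own noise and on the batches of phase $j-2$. The $e_j$ are therefore independent. We claim that
$$\pm\mathbb E_\pm e_j\ge\frac\phi{80},\qquad\mathbb P_\pm\Big(|g_j|<\frac\Theta2-\theta\text{ at the start of phase }j\Big)\le e^{-\theta^2/2}.\tag{19}$$
By symmetry it suffices to consider $\mathcal D_+$. During phase $j-1$ the coin follows
$$G_{k+1}=\rho G_k+(1-\rho)\Theta\operatorname{sign}(G_k)+\sigma z_{k+1},\qquad0\le k<\ell.$$
Hence
$$|G_{k+1}|\ge\rho|G_k|+(1-\rho)\Theta+\sigma\operatorname{sign}(G_k)z_{k+1}.$$
The variables $\operatorname{sign}(G_k)z_{k+1}$ are i.i.d. standard Gaussian. So $|G_\ell|$ is at least $\Theta/2$ plus a centred Gaussian of variance at most $1$. This gives the second part of (19).

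The function $\psi(x)=\mathbb E[\operatorname{sign}G_\ell\mid G_0=x]$ is odd and non-decreasing, because the drift map is odd and increasing. Start from $G_0=1$. Up to and including the first non-positive value,
$$\rho^{-k}G_k=1+\Theta(\rho^{-k}-1)+M_k,$$
where $M_k$ is a Gaussian martingale with variance $V_k=\rho^{-2k}-1\le5(\rho^{-k}-1)$. Reaching a non-positive value thus requires $-M_k-\Theta V_k/5\ge1$. The maximal inequality for the martingale $\exp\big(\frac{2\Theta}5(-M_k-\Theta V_k/5)\big)$ bounds the probability of this by $e^{-2\Theta/5}\le1/4$. Hence $\psi(1)\ge1/2$.

At the start of phase $j-1$ we have $G_0=\zeta+f$, with $\zeta$ and $f$ independent. The variable $\zeta$ is centred Gaussian with variance in $[3/4,1]$, so its density $\varphi$ is at least $1/40$ on $[0,2]$. Also $0\le f\le1$ and $\mathbb Ef\ge\phi/2$. Consequently
$$\mathbb Ee_j=\mathbb E\int_0^\infty\psi(x)\big(\varphi(x-f)-\varphi(x+f)\big)dx\ge\frac12\,\mathbb E\int_{1-f}^{1+f}\varphi\ge\frac\phi{80}.$$
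This proves (19).

**Step 4: good rounds.** Let $S_j=e_1+\dots+e_j$, with $S_0=0$. Under $\mathbb P_\pm$, call a round *good* if the following hold:

- The noise parts of its coins and counter coordinates stay in $[-\theta,\theta]$ up to time $n$.
- The noise part of the flag, restarted from zero at the beginning of the round, stays in $[-\theta,\theta]$ during the round.
- Each coin satisfies $|g_j|\ge\Theta/2-\theta$ at the start of phase $j$.
- We have $\pm S_J>0$.

The first two conditions involve at most $Q^6$ processes, and $e^{-\theta^2/2}=Q^{-18}$. By (18), (19) and Hoeffding's inequality, a round fails to be good with probability at most
$$Q^{-6}+JQ^{-18}+e^{-J\phi^2/12800}\le Q^{-5}.$$
These events depend on disjoint sets of noise variables and batches, so they are independent across rounds.

**Step 5: the counter.** We claim that in a good round, at the end of each phase $j\ge1$, the forced part of $x_{j,S_j}$ is at least $\Theta/2$ and that of every other $x_{j,u}$ is zero.

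We argue by induction on $j$. At the start of phase $j$, the forced part of $e_jg_j$ is at least $\Theta/2-2\theta\ge\Theta/4$, and all forced parts in layer $j$ vanish. Compare the pair $(S_{j-1},e_j)$ with any other pair $(u,e)$ in the maximum in (16), counting only forced parts.

- If $u\ne S_{j-1}$, which requires $j\ge2$, the other pair loses at least $\Theta/2$ in the first summand.
- If $e\ne e_j$, it loses at least $\Theta/2$ in the second summand.
- It gains in none of the three summands.

Noise changes the comparison by at most $6\theta<\Theta/2$, so $(S_{j-1},e_j)$ is the unique maximiser. The resulting forces are $\Theta$ on $x_{j-1,S_{j-1}}$, $\Theta e_j$ on $g_j$, and $\Theta$ on $x_{j,S_j}$. They preserve the three comparisons above, so the maximiser is unchanged throughout the phase. The claim follows.

**Step 6: the flag under $\mathcal D_+$.** With probability at least $1-Q^{-3}$, all rounds are good and the noise part of $y$ stays in $[-\theta,\theta]$. We work on this event.

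After the first $J$ phases, the forced part of $y$ is at least $R_1-1$. As long as this remains true, $y-y_*\ge\theta-1$, so (16) applies the force $R_1$ to $y$.

At the start of the checking phases of each round, all $x_{J,u}$ with $u<0$ have forced part zero, so $\xi\le\theta$. Since $2R_1(\theta-1)>\Theta\theta$, the first branch of (17) is active. It applies the force $R_1$ to $y$ and no force to the counter, so it remains active. By induction $X_n\in E$. Hence
$$\mathbb P_+(X_n\in E)\ge1-Q^{-3}>1-\Lambda^{-2}.$$

**Step 7: the flag under $\mathcal D_-$.** Let $t_*=2R_1-3\theta=2R-123\theta$. Suppose that at least one round is good and that the noise part of $y$ stays in $(-t_*,t_*)$.

During the checking phases of that round, the noise part of $y$ is at most $\theta+2^{-J}t_*\le\theta+1$. Its forced part always lies in $[-R_1,R_1]$, so $y-y_*\le3\theta+1$.

Since $S_J<0$, at the start of these phases $\xi=x_{J,S_J}\ge\Theta/2-\theta\ge\Theta/3$. Moreover,
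$$\Theta^2/3>8R\theta\ge2R_1(3\theta+1).$$
The second branch of (17) is therefore active. It applies the force $\Theta$ to $x_{J,S_J}$, so it remains active, and it applies the force $-R_1$ to $y$.

At the end of the round, the forced part of $y$ is at most $-R_1+1$, and so $y<-R_1+1+t_*<y_*$. Whenever $y<y_*$, both (16) and (17) apply the force $-R_1$ to $y$. The flag therefore stays below $y_*$ until time $n$.

By independence of the rounds and (18),
$$\mathbb P_-(X_n\in E)\le Q^{-10\Lambda}+Q^6e^{-t_*^2/2}\le Q^7e^{-t_*^2/2}\le e^{-2\Lambda+246R\theta}.$$
Since $246R\theta<1500\sqrt{\Lambda\log Q}$, the proof is complete. ∎

### C.4 The second and third statements

For the second statement we take $C=2400$. If $\Lambda<1200^2\log(m\Lambda)$, the claimed lower bound is negative. Otherwise, apply Proposition C.2 with $\phi=1/m$, so that $\mathcal D_+$ and $\mathcal D_-$ are adjacent. Data processing gives
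$$\mathcal E_\alpha\ge\mathbb P_+(X_n\in E)\log\frac1{\mathbb P_-(X_n\in E)}-\log2\ge2\Lambda-2400\sqrt{\Lambda\log(m\Lambda)}.$$

For the third statement, let $C_1=2\cdot1200^2$, and take $\Lambda\ge3$ large enough that $\log\Lambda\le\Lambda/C_1$. Set
$$m_0=e^{\Lambda/C_1},\qquad k=\lceil m/m_0\rceil,\qquad\phi=k/m.$$
Then Proposition C.2 applies, and the two output laws are at total variation distance at least $1-\Lambda^{-2}-e^{-3\Lambda/4}\ge1/2$.

The datasets differ in $k$ entries. Changing these entries one at a time, we find an adjacent pair whose output laws are at distance at least $1/(2k)$. Pinsker's inequality gives
$$\mathcal E_\alpha\ge\frac1{2k^2}\ge\frac18\min\Big\{1,\frac{m_0^2}{m^2}\Big\}.\qquad∎$$
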